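# Approximate Nash equilibria of multi-leader-follower pricing games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games in which $N\ge2$ leaders post capped prices, one follower solves a convex program on a compact set, and each leader maximizes the payment it receives. Let payments be scaled to at most one. We prove that there is always a pure strategy profile at which no leader can obtain more than $C_N\ln(1/\varepsilon)$ times its revenue plus $\varepsilon$, where $C_2=5$ and $C_N=6\cdot N!$ for $N\ge3$. For each fixed $N$, the order $\ln(1/\varepsilon)$ is best possible, and it is attained by solving a number of convex programs polynomial in $1/\varepsilon$. When the leaders are substitutes, a Gauss-Seidel type method attains the factor $2N\ln(8N/\varepsilon)$ with a number of convex programs polynomial in both $N$ and $1/\varepsilon$.

## 1 Introduction

In a multi-leader-follower (multi-L/F) game, several leaders choose their strategies while anticipating the response of a follower. A standard example is an electricity market in which firms bid and a system operator dispatches. The natural solution is a L/F Nash equilibrium, at which every leader is globally optimal. However, inequality constraints of the follower make the leaders' problems nonconvex, and an equilibrium may fail to exist [14]. This happens even when two sellers merely post prices to one buyer [13].

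Existence is known under special structure: a class of games whose follower has only equality constraints [11], convex reduced problems of the leaders [7], a quasi-potential [12], or one indivisible item per seller [1]. For general games, Hori and Fukushima [8, 9] proposed a Gauss-Seidel penalty method. They showed that, if it converges and regularity conditions hold, then its limit is a strong stationary equilibrium. For a recent penalty reformulation and further references, see [10]. These results leave a basic question open: how much global optimality can be guaranteed to all leaders at once, when the follower's convex constraints are arbitrary?

For a single leader, Balcan, Blum and Mansour [2] and Briest, Hoefer and Krysta [3] showed that a uniform price earns a logarithmic fraction of the optimal revenue. This does not give an equilibrium of several leaders, because each leader's good price depends discontinuously on the rivals' prices. Harks et al. [6] determined the best approximation factor for equilibria of a particular congestion game with an adversarial follower. We know of no such result for pricing with a general convex follower.

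In this paper, we answer the question for *pricing games*, up to a factor depending only on the number $N$ of leaders. In these games, bids are capped, the follower's problem is convex with a compact feasible set, and each leader's payoff is the payment from the follower. Payments are scaled to at most one.

- There is always a pure profile, with an optimal response of the follower, at which no leader can obtain more than $C_N\ln(1/\varepsilon)$ times its revenue plus $\varepsilon$ (Theorem 2). For indivisible items and a follower who may break ties at random, the additive term disappears and the factor is logarithmic in the number of items (Corollary 1).
- The order $\ln(1/\varepsilon)$ is necessary, already for two leaders with scalar bids and a strongly convex quadratic follower (Theorem 3).
- For fixed $N$, the same factor with additive term $3\varepsilon$ is attained by polynomially many convex programs (Theorem 4). If the leaders are substitutes, a Gauss-Seidel type method attains the factor $2N\ln(8N/\varepsilon)$ and is also polynomial in $N$ (Theorem 5).

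The main tool is a simultaneous mean value theorem for monotone functions (Theorem 1), which takes the place of a fixed point theorem. Pricing games include the electricity market of [8] when its transaction costs are zero. Positive transaction costs are covered only through a larger additive term.

## 2 Multi-L/F pricing game and its reformulation

Consider $N\ge2$ leaders and one follower. Let $Y\subset\Re^m$ be nonempty, compact and convex, and let $\gamma:Y\to\Re$ be continuous and convex. Leader $\nu$ chooses a bid in $X^\nu:=\{x^\nu\in\Re^{n_\nu}\mid 0\le x^\nu\le\xi^\nu\}$ to maximize its revenue
$$b^\nu(x^\nu,y):=(x^\nu)^\top D_\nu y .$$
Here $D_\nu y$ is the vector of quantities bought from leader $\nu$, and we assume $D_\nu y\ge0$ on $Y$. Given $x=(x^1,\dots,x^N)$, the follower solves
$$\min_{y\in Y}\ \ \gamma(y)+\sum_{\nu=1}^N b^\nu(x^\nu,y). \tag{1}$$
We call this a *pricing game* and denote the solution set of (1) by $Y(x)$. Constant marginal production costs are covered by including them in $\gamma$ and reading $x^\nu$ as a markup.

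The most that leader $\nu$ can obtain by deviating, even with ties broken in its favor, is
$$r^\nu(x^{-\nu}):=\sup\{b^\nu(\tilde x^\nu,\tilde y)\mid \tilde x^\nu\in X^\nu,\ \tilde y\in Y(\tilde x^\nu,x^{-\nu})\}.$$
Put $q_\nu(y):=b^\nu(\xi^\nu,y)$ and $q:=(q_1,\dots,q_N)$. Except in Corollary 1, the monetary unit is chosen so that $0\le q_\nu\le1$ on $Y$.

**Definition 1** A pair $(x,y)$ with $x^\nu\in X^\nu$ and $y\in Y(x)$ is called an *$(\alpha,\varepsilon)$-equilibrium* if
$$r^\nu(x^{-\nu})\le\alpha\, b^\nu(x^\nu,y)+\varepsilon\qquad(\nu=1,\dots,N).$$

A $(1,0)$-equilibrium is a L/F Nash equilibrium. If (1) has several solutions, an equilibrium specifies one of them, common to all leaders.

Outside pricing games, no finite $\alpha$ can be guaranteed. For example, let $x^1,x^2\in[-1,1]$, with payoffs $[\,|2x^1+x^2|-7/4\,]_+$ and $[\,|2x^2-x^1|-7/4\,]_+$. These are linear in the response of a follower who projects an affine function of $x$ onto an orthant. Each leader can always obtain $1/4$, but the two payoffs are never both positive.

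We look for equilibria among the bids $x(p):=(p_1\xi^1,\dots,p_N\xi^N)$ with $p\in[0,1]^N$, while deviations remain unrestricted. Define
$$V(p):=\min_{y\in Y}\{\gamma(y)+p^\top q(y)\},\qquad B_\nu(p):=V(1,p_{-\nu})-V(0,p_{-\nu}).$$
The function $V$ is concave on $\Re^N$, and it is nondecreasing and 1-Lipschitz in each variable. The following bound is the one used for a single leader in [2, 3].

**Lemma 1** For $p\in[0,1]^N$, we have $r^\nu(x(p)^{-\nu})\le B_\nu(p)$.

*Proof.* Let $F:=\gamma+\sum_{\mu\ne\nu}p_\mu q_\mu$, and let $\tilde y$ be a response to a deviation $\tilde x^\nu$. Since $b^\nu(\tilde x^\nu,\cdot)\le q_\nu$ on $Y$,
$$V(0,p_{-\nu})+b^\nu(\tilde x^\nu,\tilde y)\le F(\tilde y)+b^\nu(\tilde x^\nu,\tilde y)\le\min_Y\,(F+q_\nu)=V(1,p_{-\nu}).\qquad\square$$

To obtain a differentiable value function, we use the Moreau regularization. For $\eta>0$ and $u\in\Re^N$, consider the penalized problem
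$$\mathrm P_\eta(u):\qquad V_\eta(u):=\min_{y\in Y}\Big\{\gamma(y)+u^\top q(y)+\frac\eta2\|q(y)\|^2\Big\}.$$
Clearly $0\le V_\eta-V\le\frac\eta2\max_Y\|q\|^2$. Also, if $y$ and $y'$ attain $V(p)$ and $V(p')$, then adding the two optimality inequalities gives
$$(p-p')^\top(q(y)-q(y'))\le0. \tag{2}$$

**Lemma 2** All solutions $y$ of $\mathrm P_\eta(u)$ have the same value $q(y)=:q^\eta(u)$, and they attain $V(p)$ for $p=u+\eta q^\eta(u)$. The map $q^\eta$ is $(1/\eta)$-Lipschitz, and $\nabla V_\eta=q^\eta$.

*Proof.* Compare a solution $y$ with $y+t(y'-y)$, use the convexity of $\gamma$, and let $t\downarrow0$. This shows that $y$ attains $V(u+\eta q(y))$. If $y'$ solves $\mathrm P_\eta(u')$, then (2) yields $\eta\|q(y)-q(y')\|\le\|u-u'\|$. Finally, $q^\eta$ is a continuous selection of supergradients of the concave function $V_\eta$, so it is the gradient. $\square$

## 3 Equilibria of multi-L/F pricing games

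In this section, we prove the mean value theorem, deduce the existence of approximate equilibria, and show that the factor has the right order. Put
$$C_2:=5,\qquad C_N:=6\cdot N!\quad(N\ge3).$$

### 3.1 Simultaneous mean value theorem

Let $J=[l,l']$ with $l<l'$. We call a continuous function $f:J\times[0,\infty)\to[0,\infty)$ *admissible* if it is nondecreasing in its second argument and
$$\int_J f(r,a)\,dr\le a/C_N\qquad\text{for all }a\ge0 .$$

**Theorem 1** Let $G:J^N\to\Re$ be $C^1$ and nondecreasing in each variable, and let $f$ be admissible. Then there is a point $s\in J^N$ such that
$$\nabla_\nu G(s)\ge f\big(s_\nu,\ G(l',s_{-\nu})-G(l,s_{-\nu})\big)\qquad(\nu=1,\dots,N). \tag{3}$$

For $J=[0,1]$ and $f(r,a)=a/C_N$, the theorem gives one point at which every partial derivative is at least $1/C_N$ times its mean on the coordinate line through that point. Unlike in the multidirectional inequality of Clarke and Ledyaev [4], the increments depend on the unknown point.

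The proof is by contradiction. If (3) fails everywhere, the chain complex of a fine grid has a contraction along which $G$ increases slowly. We remove the coordinates one at a time while keeping this property, and we end with a contraction of a complex that has none. The algebraic device (5) below is standard in homological perturbation and algebraic Morse theory; see, e.g., [16].

*Proof.* By an affine change of variables, let $J=[0,1]$. Suppose that (3) fails at every point. By compactness, this remains true after adding a small positive multiple of $\sum_\nu s_\nu$ to $G$. Hence we may assume that $G$ is strictly increasing in each variable.

The sets on which the individual inequalities of (3) fail form an open cover of the cube. Choose an integer $R$ so large that each closed cube of the grid of mesh $1/R$ lies in one of these sets. Label each grid cube with such an index $\nu$.

*Step 1: Constants.* Put $c:=1/C_N$, $\lambda_0:=1$, $\rho_0:=0$, and
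$$\rho_k:=k(c\lambda_{k-1}+\rho_{k-1}),\qquad\lambda_k:=\lambda_{k-1}/(1-\rho_k). \tag{4}$$
We check that $\rho_k<1$ for $k\le N$. For $N=2$, we have $\rho_1=1/5$ and $\rho_2=9/10$. For $N\ge3$, suppose that $\lambda_j\le2$ for all $j<k$. Then
$$\rho_k=c\,k!\sum_{j<k}\lambda_j/j!<k!/N!\le1 .$$
If $k<N$, it follows that $1/\lambda_k\ge1-\sum_{j=1}^{N-1}j!/N!\ge1/2$, which continues the induction.

*Step 2: Chain complexes.* All vector spaces are over the field $\mathbb F_2$. Let $\mathcal I$ have the basis $v_0,\dots,v_{R-1}$ (vertices) and $e_1,\dots,e_R$ (edges). Put $v_R:=0$ and
$$\partial v_i:=0,\qquad\partial e_i:=v_{i-1}+v_i .$$
The *position* of both $v_i$ and $e_i$ is $i/R$.

For $S\subset\{1,\dots,N\}$, let $\mathcal C_S:=\bigotimes_{\nu\in S}\mathcal I$, with $\partial$ the sum of the boundary operators of the factors. Then $\partial^2=0$. Tensor products of basis elements are called *cells*, and each cell has a position in $[0,1]^S$. In particular, $\mathcal C_\emptyset=\mathbb F_2$ with $\partial=0$.

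For a linear map $P$ between such spaces, write $[P]:=\partial P+P\partial$. Then $[PP']=[P]P'+P[P']$ and $[[P]]=0$. A *contraction* is an operator $h$ with $[h]=I$. If $[H]=I+\Phi$ and $\Phi$ is nilpotent, then $[\Phi]=0$, and therefore
$$h:=H\sum_{i\ge0}\Phi^i\quad\text{is a contraction.} \tag{5}$$

For an operator $P$ on $\mathcal C_S$, we say that $P$ *moves $s$ to $t$* if a cell of position $t$ occurs in the image of a cell of position $s$. A move of a sum is a move of one of its terms. A move of a product is a succession of moves of its factors.

*Step 3: The claim.* Let $T$ be the complement of $S$. For $s\le t$ in $[0,1]^S$, define
$$\omega_S(s,t):=G(t,1_T)-G(s,0_T),$$
$$M_S(s,t):=\sum_{\nu\in S}\int_{s_\nu}^{t_\nu}f\big(r,\ \omega_{S\setminus\{\nu\}}(s_{-\nu},t_{-\nu})\big)\,dr .$$
Enlarging the box $[s,t]$ does not decrease $\omega_S$. Since $f$ is nondecreasing in its second argument,
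$$M_S(s,u)+M_S(u,t)\le M_S(s,t)\qquad(s\le u\le t). \tag{6}$$

We prove the following by induction on $k:=|T|$.

*Claim. For every $S$ and every $z\in\{0,1\}^T$, there is a contraction of $\mathcal C_S$ such that each of its moves, from $s$ to $t$, satisfies $s\le t$ and*
$$G(t,z)-G(s,z)\le\lambda_kM_S(s,t)+\rho_k\,\omega_S(s,t). \tag{7}$$

For $S=\emptyset$, a contraction would give $I=0$ on $\mathbb F_2$. Thus the claim yields the required contradiction.

*Step 4: The case $k=0$.* Split $\partial=\partial'+\partial''$, where $\partial'e_i=v_{i-1}$ and $\partial''e_i=v_i$ in each factor. Define the *base* of $v_i$ and of $e_{i+1}$ to be $i/R$. The base of a cell is then the lower corner of a grid cube.

Define $H$ on a cell as follows, where $\nu$ is the label of this grid cube. If the $\nu$th factor is $v_i$, replace it by $e_{i+1}$. If the $\nu$th factor is an edge, map the cell to zero.

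Both $H$ and $\partial'$ preserve bases. On the cells with a given base, $H$ acts only on the $\nu$th factor, and hence $\partial'H+H\partial'=I$. Therefore $[H]=I+\Phi$ with $\Phi:=\partial''H+H\partial''$. The operator $\Phi$ strictly increases the sum of the coordinates of the base, so it is nilpotent.

The contraction (5) is a sum of products of $H$ and $\partial''$. The operator $\partial''$ preserves positions. A move of $H$ from $s$ to $t$ goes upward along an edge of direction $\nu$ of a grid cube labeled $\nu$. The $\nu$th inequality of (3) fails on this edge, and integration gives $G(t)-G(s)\le M_S(s,t)$. Now (7) follows from (6).

*Step 5: Removing one coordinate.* Let $k\ge1$. Choose a chain
$$0_T=z^0\le z^1\le\dots\le z^k=1_T$$
in $\{0,1\}^T$ that contains $z$, say $z=z^\ell$, and in which $z^j$ is obtained from $z^{j-1}$ by raising one coordinate $\kappa_j$. Let $S_j:=S\cup\{\kappa_j\}$. Let $h_j$ be the contraction of $\mathcal C_{S_j}=\mathcal C_S\otimes\mathcal I$ given by the induction hypothesis, with the coordinates outside $S_j$ fixed as in $z^j$.

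Suppose that $h_j$ moves $(s,r)$ to $(t,r')$. For this pair, monotonicity and admissibility give
$$\omega_{S_j}\le\omega_S(s,t),\qquad M_{S_j}\le M_S(s,t)+c\,\omega_S(s,t).$$
By (4), the increase of $G$ in this move is therefore at most
$$w(s,t):=\lambda_{k-1}M_S(s,t)+\frac{\rho_k}{k}\,\omega_S(s,t).$$

Define $\iota_0,\iota_1:\mathcal C_S\to\mathcal C_S\otimes\mathcal I$ by
$$\iota_0\sigma:=\sigma\otimes v_0,\qquad\iota_1\sigma:=\sigma\otimes(e_1+\dots+e_R).$$
Define $\pi_0,\pi_1:\mathcal C_S\otimes\mathcal I\to\mathcal C_S$ by letting $\pi_0$ be the sum of the coefficients of $v_0,\dots,v_{R-1}$, and $\pi_1$ the coefficient of $e_R$. Evaluation on cells gives
$$[\iota_0]=0,\quad[\iota_1]=\iota_0,\quad[\pi_1]=0,\quad[\pi_0]=\pi_1,\quad\pi_0\iota_0=\pi_1\iota_1=I,\quad\pi_1\iota_0=0 .$$
Consequently, the operators
$$\varphi_j:=\pi_1h_j\iota_0,\qquad U_j:=\pi_0h_j\iota_0,\qquad W_j:=\pi_1h_j\iota_1$$
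on $\mathcal C_S$ satisfy
$$[\varphi_j]=0,\qquad[U_j]=[W_j]=I+\varphi_j. \tag{8}$$

A move of one of these operators from $s$ to $t$ comes from a move of $h_j$ from $(s,r)$ to $(t,r')$. Here $r=0$ for $\varphi_j$ and $U_j$, and $r'=1$ for $\varphi_j$ and $W_j$. Hence $s\le t$, and the monotonicity of $G$ gives
$$\begin{array}{ll}
G(t,z^j)-G(s,z^{j-1})\le w(s,t)&\text{for }\varphi_j,\\
G(t,z^{j-1})-G(s,z^{j-1})\le w(s,t)&\text{for }U_j,\\
G(t,z^j)-G(s,z^j)\le w(s,t)&\text{for }W_j.
\end{array} \tag{9}$$

*Step 6: The new contraction.* With empty products equal to $I$, put $\Phi:=\varphi_k\cdots\varphi_1$ and
$$H:=\sum_{j=\ell+1}^kU_j\varphi_{j-1}\cdots\varphi_{\ell+1}+\sum_{j=1}^{\ell}\varphi_k\cdots\varphi_{j+1}W_j .$$
By (8), the brackets of the two sums telescope to $I+\varphi_k\cdots\varphi_{\ell+1}$ and $\varphi_k\cdots\varphi_{\ell+1}+\Phi$. Thus $[H]=I+\Phi$.

By (6), the values of $w$ over at most $k$ successive upward moves from $s$ to $t$ add up to at most
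$$\bar w(s,t):=\lambda_{k-1}M_S(s,t)+\rho_k\,\omega_S(s,t).$$
Add the inequalities (9) along a move of a term of $H$. For the first sum, this bounds $G(t,z^{j-1})-G(s,z^\ell)$, where $j-1\ge\ell$. For the second sum, it bounds $G(t,z^k)-G(s,z^j)$, where $j\le\ell$. In both cases, monotonicity yields
$$G(t,z)-G(s,z)\le\bar w(s,t)\qquad\text{for every move of }H. \tag{10}$$

For a move of $\Phi$, the same addition gives $\omega_S(s,t)\le\bar w(s,t)$. Since $\rho_k<1$, the term containing $\omega_S$ on the right can be absorbed, and so
$$G(t,z)-G(s,z)\le\omega_S(s,t)\le\lambda_kM_S(s,t)\qquad\text{for every move of }\Phi. \tag{11}$$
We have $M_S(s,s)=0$, whereas $\omega_S(s,s)>0$ because $T\ne\emptyset$ and $G$ is strictly increasing. Hence every move of $\Phi$ satisfies $s\le t$ and $s\ne t$, and $\Phi$ is nilpotent.

A move of the contraction (5) consists of moves of $\Phi$ followed by one move of $H$. Therefore (6), (10), (11) and $\lambda_{k-1}\le\lambda_k$ give (7). This proves the claim and the theorem. $\square$

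### 3.2 Existence

**Lemma 3** Let $J=[l,l']\subset[0,1]$ and let $f$ be admissible. Then there are $p\in J^N$ and $y\in Y(x(p))$ such that
$$q_\nu(y)\ge f\big(p_\nu,\ V(l',p_{-\nu})-V(l,p_{-\nu})\big)\qquad(\nu=1,\dots,N).$$

*Proof.* By Lemma 2, Theorem 1 applies to $V_\eta$. Let $u^\eta$ be the resulting point, and let $y^\eta$ solve $\mathrm P_\eta(u^\eta)$. As $\eta\downarrow0$, the functions $V_\eta$ converge uniformly to $V$. By continuity, any accumulation point $(p,y)$ of $(u^\eta,y^\eta)$ has the stated properties. $\square$

**Theorem 2** For every $\varepsilon\in(0,1)$, every pricing game has a $(C_N\ln(1/\varepsilon),\varepsilon)$-equilibrium.

*Proof.* Put $\alpha:=C_N\ln(1/\varepsilon)$. The function $f(r,a):=a/(\alpha r)$ is admissible on $J=[\varepsilon,1]$. For the pair $(p,y)$ of Lemma 3,
$$B_\nu(p)\le V(1,p_{-\nu})-V(\varepsilon,p_{-\nu})+\varepsilon\le\alpha\,p_\nu q_\nu(y)+\varepsilon .$$
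Since $p_\nu q_\nu(y)$ is the revenue of leader $\nu$, Lemma 1 completes the proof. $\square$

The factor does not depend on the dimensions $n_\nu$ and $m$, on the number of constraints, or on any condition number. For indivisible items, we obtain a version for several leaders of the single-price theorem of [2, 3].

**Corollary 1** Suppose that each leader owns at most $n$ items and prices each of them in $[0,1]$. Suppose that the follower chooses a bundle from a given nonempty family, minimizing an arbitrary cost of the bundle plus its price. Then there are prices and a lottery over the follower's optimal bundles that form, in terms of expected revenue, a $(16C_N\ln(8nC_N),0)$-equilibrium.

*Proof.* Let $Y$ be the simplex of lotteries, $\gamma$ the expected cost, and $D_\nu y$ the purchase probabilities of the items of leader $\nu$. Then $0\le q_\nu\le n$. Lemmas 1–3 remain valid, since they do not use the normalization.

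Put $\beta:=4C_N\ln(8nC_N)$, so that $\beta\ge2C_N\ln(4n\beta)$. For $\eta>0$, define
$$f(r,a):=\frac{a}{\beta(r+\eta)+a/(4n)}\cdot\frac{a}{r+\eta+a}.$$
This function is admissible on $[0,1]$, because both factors are nondecreasing in $a$ and
$$\int_0^1f(r,a)\,dr\le a\int_0^\infty\frac{dt}{(\beta t+1/(4n))(t+1)}=\frac{a\ln(4n\beta)}{\beta-1/(4n)}\le\frac a{C_N}.$$
Apply Lemma 3, clear the denominators, and let $\eta\downarrow0$ along a convergent subsequence. We obtain $p$ and $y\in Y(x(p))$ such that, with $B_\nu=B_\nu(p)$,
$$B_\nu^2\le q_\nu(y)\big(\beta p_\nu+B_\nu/(4n)\big)(p_\nu+B_\nu).$$
If $B_\nu>0$, then $q_\nu(y)>0$. Thus some optimal bundle contains an item of leader $\nu$, and Lemma 1 gives $p_\nu\le B_\nu$. It follows that $B_\nu\le2\beta p_\nu q_\nu(y)+B_\nu/2$. Hence $B_\nu\le4\beta p_\nu q_\nu(y)$, which is also true if $B_\nu=0$. The assertion follows from Lemma 1. $\square$

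### 3.3 Lower bound

The leaders in the next theorem have scalar bids. Thus the logarithm is not caused by our restriction to the bids $x(p)$.

**Theorem 3** For every $\varepsilon\in(0,e^{-10}]$, there is a pricing game with two leaders, $X^1=X^2=[0,1]$, and a strongly convex quadratic follower on a simplex, in which every $(\alpha,\varepsilon)$-equilibrium with $\alpha\ge0$ satisfies
$$\alpha\ge\frac{\ln(1/\varepsilon)-24}{168}.$$

Adding leaders with $D_\nu=0$ gives the same bound for every $N\ge2$.

*Proof.* We first construct a smooth value function for which leader 1 wants to match the rival's price level and leader 2 wants to avoid it. Put $L:=\frac12\ln(1/\varepsilon)\ge5$ and $\delta:=1/(e^L-1)$. For $p\in[0,1]^2$, let $s_\nu:=\ln(1+p_\nu/\delta)\in[0,L]$. Define
$$\theta(r):=\sin^2\frac{\pi r}{2L},\quad\bar\theta:=1-\theta,\quad g(r):=1-e^{-r},\quad\bar g(r):=e^{r-L},$$
and let $\bar V(p):=F(s)$, where
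$$F(s):=7(s_1+s_2)+L\big[\bar\theta(s_2)g(s_1)+\theta(s_2)\bar g(s_1)+\theta(s_1)g(s_2)+\bar\theta(s_1)\bar g(s_2)\big].$$
Subscripts on $F$ denote partial derivatives. Put
$$P_1:=L\big[\bar\theta(s_2)e^{-s_1}+\theta(s_2)e^{s_1-L}\big],\qquad P_2:=L\big[\theta(s_1)e^{-s_2}+\bar\theta(s_1)e^{s_2-L}\big].$$
On $[0,L]$ we have $|L\theta'|\le\pi/2$, $|L\theta''|\le1$, $|g-\bar g|\le1$ and $|g'-\bar g'|\le1$. Moreover, $\partial P_\nu/\partial s_\nu\le P_\nu\le L$. Therefore
$$5+P_\nu\le F_\nu\le9+P_\nu,\qquad F_\nu-F_{\nu\nu}\ge4,\qquad|F_{12}|\le\pi .$$
The Hessian of $\bar V$ is congruent to $\nabla^2F-\mathrm{diag}(F_1,F_2)$, so it is negative definite. Also,
$$0<\nabla_\nu\bar V=F_\nu/(p_\nu+\delta)<(L+9)e^L<e^{2L}.$$
These properties persist on a closed square $\Omega$ whose interior contains $[0,1]^2$.

The revenue associated with $\bar V$ is $p_\nu\nabla_\nu\bar V=(1-e^{-s_\nu})F_\nu$. By choosing $s_1=\ln2$ or $s_1=L$, leader 1 obtains at least
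$$L\max\{\bar\theta(s_2)/4,\ \theta(s_2)/2\}\ge L/6 .$$
Likewise, leader 2 can always obtain $L/6$.

On the other hand, $\min\{P_1,P_2\}\le4$ everywhere. To see this, call $r$ *low* if $r\le\sqrt L$ and *high* if $r\ge L-\sqrt L$. If $s_\nu$ is neither, then $P_\nu\le Le^{-\sqrt L}\le1$. We have $L\theta\le\pi^2/4$ at low points and $L\bar\theta\le\pi^2/4$ at high points. Hence $P_1\le\pi^2/4+1$ if one coordinate is low and the other high, and $P_2\le\pi^2/4+1$ if both are low or both are high. Thus, at every $p$, some leader earns at most 13.

It remains to realize $\bar V$ approximately. Take points $p^1,\dots,p^m\in\Omega$, and let $c_j+p^\top d^j$ be the tangent plane of $\bar V$ at $p^j$. Let the follower minimize
$$\sum_{j=1}^my_j(c_j+p^\top d^j)+\frac\eta2\|y\|^2$$
over the unit simplex. This is a pricing game with $D_\nu y=\sum_jy_jd^j_\nu\in[0,e^{2L}]$. Its value function is concave and differentiable, with gradient $(D_1y,D_2y)$ at the unique response $y$.

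As the points become dense in $\Omega$ and $\eta\downarrow0$, this value function converges to $\bar V$ on $\Omega$. If differentiable concave functions converge pointwise to a differentiable function on an open convex set, their gradients converge uniformly on compact subsets [15, Theorem 25.7]. We may therefore choose the game so that all revenues on $[0,1]^2$ are within 1 of those computed above.

Finally, divide the follower's objective by $e^{2L}=1/\varepsilon$ to meet the normalization. An $(\alpha,\varepsilon)$-equilibrium then requires $L/6-1\le14\alpha+1$, which is the asserted bound. $\square$

## 4 Methods for multi-L/F pricing games

In this section, we present two methods. Neither solves a leader's nonconvex problem. We measure their work by the number of convex programs over $Y$, each assumed to be solved exactly.

### 4.1 Grid penalty method

The follower's response may be discontinuous in $p$. We therefore search in the Minty variable $u=p-q$.

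**Algorithm I: Grid Penalty Method**

1. Given $\varepsilon\in(0,1/2)$, set $\alpha:=C_N\ln(1/\varepsilon)$ and $\delta:=\varepsilon/(2N+2\alpha)$. Take a uniform grid of $O((\sqrt N/\delta)^N)$ points such that every point of $[-1,1]^N$ is within distance $\delta$ of it.
2. Take an unused grid point $u$. Solve $\mathrm P_1(u)$ to obtain $y$, and set $p:=u+q(y)$.
3. If $p\in[0,1]^N$ and $B_\nu(p)\le\alpha p_\nu q_\nu(y)+3\varepsilon$ for all $\nu$, output $(x(p),y)$. Otherwise, go to Step 2.

**Theorem 4** For every pricing game, Algorithm I outputs a $(C_N\ln(1/\varepsilon),3\varepsilon)$-equilibrium. For fixed $N$, it solves $O\big((\varepsilon^{-1}\ln(1/\varepsilon))^N\big)$ convex programs.

*Proof.* By Lemmas 1 and 2, any output is such an equilibrium. Each grid point requires at most $2N+1$ convex programs. It remains to show that some grid point passes the test.

Apply Lemma 3 with $J=[\varepsilon,1-\varepsilon]$ and $f(r,a)=a/(\alpha r)$. We obtain $p^*\in J^N$ and a response with quantities $q^*$ such that $B_\nu(p^*)\le\alpha p^*_\nu q^*_\nu+2\varepsilon$. Let $u$ be a grid point within $\delta$ of $p^*-q^*$. By (2),
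$$\|p-p^*\|^2+\|q(y)-q^*\|^2\le\|u-(p^*-q^*)\|^2\le\delta^2 .$$
Hence $p\in[0,1]^N$, $|B_\nu(p)-B_\nu(p^*)|\le2N\delta$ and $|p_\nu q_\nu(y)-p_\nu^*q_\nu^*|\le2\delta$. Thus $u$ passes the test. $\square$

### 4.2 Descending Gauss-Seidel penalty method

We say that the leaders are *substitutes* if $V$ is supermodular on $[0,1]^N$, that is,
$$V(p\vee p')+V(p\wedge p')\ge V(p)+V(p').$$
For differentiable $V$, this means that raising one price never reduces the quantity $q_\nu$ of a rival. In this case, we can avoid both the factorial and the exhaustive search.

**Algorithm II: Descending Gauss-Seidel Penalty Method**

1. Given $\varepsilon\in(0,1)$, set $\alpha:=2N\ln(8N/\varepsilon)$, $\eta:=1/\lceil4N/\varepsilon\rceil$, $\delta:=\eta/\lceil2\alpha/\varepsilon\rceil$ and $T:=\{1,\dots,N\}$.
2. Set $u_\nu:=1-\eta$ for all $\nu\in T$, and set $\Delta:=V_\eta(u)-V_\eta(0_T,u_{-T})$. If $\Delta\le\varepsilon/2$, go to Step 5.
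3. Visit the leaders $\nu\in T$ cyclically. If $u_\nu>0$ and $\alpha u_\nu q^\eta_\nu(u)<\Delta$, replace $u_\nu$ by $u_\nu-\delta$. Continue until a whole sweep makes no change.
4. Remove from $T$ every $\nu$ with $u_\nu>0$, and go to Step 2.
5. Solve $\mathrm P_\eta(u)$ to obtain $y$. Set $p:=u+\eta q(y)$ and output $(x(p),y)$.

**Lemma 4** Every execution of Step 4 removes at least one leader.

*Proof.* Each $u_\nu$ is a multiple of $\delta$, so Step 3 ends after at most $N/\delta$ reductions. Put $\lambda:=\Delta/\alpha$. Since $\varepsilon/2<\Delta\le N$, we have $\delta/\eta\le\varepsilon/(2\alpha)<\lambda\le1$. By Lemma 2, reducing $u_\nu$ from $j\delta$ to $(j-1)\delta$ lowers $V_\eta$ by at most
$$\delta\min\Big\{1,\ \frac{\lambda}{j\delta}+\frac\delta\eta\Big\}\le\int_{(j-1)\delta}^{j\delta}\big(\min\{1,\lambda/r\}+\lambda\big)\,dr .$$
If all leaders in $T$ reach zero, the total decrease is $\Delta$. Hence $\Delta\le N\lambda(2+\ln(1/\lambda))$, and so $\alpha\le N(2+\ln(2\alpha/\varepsilon))$. With $Z:=8N/\varepsilon$, this reads $Z\le(e^2/2)\ln Z$, which is false for $Z\ge16$. $\square$

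**Theorem 5** If the leaders are substitutes, Algorithm II outputs a $(2N\ln(8N/\varepsilon),\varepsilon)$-equilibrium after solving $O(N^4\varepsilon^{-2}\ln(N/\varepsilon))$ convex programs.

*Proof.* By Lemma 4, Step 3 is executed at most $N$ times. The vector $q^\eta(u)$ has to be recomputed only when $u$ changes. This gives $O(N^2/\delta)$ convex programs, as asserted.

Next, for $u\in[0,1-\eta]^N$,
$$V_\eta(u)=\max_{p\in[0,1]^N}\Big\{V(p)-\frac{\|p-u\|^2}{2\eta}\Big\}.$$
Indeed, the inequality "$\ge$" follows from $\frac\eta2\|q\|^2\ge(p-u)^\top q-\|p-u\|^2/(2\eta)$, and equality holds at the point $p$ of Lemma 2. The maximand is supermodular in $(p,u)$. Taking the join and the meet of two maximizing pairs shows that $V_\eta$ is supermodular. Hence $q^\eta_\nu$ is nondecreasing in $u_{-\nu}$ on $[0,1-\eta]^N$.

Let $u$ be the final point, and put $A_\nu:=V_\eta(1-\eta,u_{-\nu})-V_\eta(0,u_{-\nu})$. Suppose that leader $\nu$ was removed in a round with data $(T,\Delta)$. The coordinates outside $T$ have not changed since that round began, so monotonicity gives $A_\nu\le\Delta$. At the end of that round, we had $\alpha u_\nu q^\eta_\nu\ge\Delta$. Only coordinates that were then zero have changed afterwards, so this inequality also holds at the final point. If leader $\nu$ was never removed, then $A_\nu\le\varepsilon/2$. In both cases,
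$$A_\nu\le\alpha u_\nu q_\nu(y)+\varepsilon/2\le\alpha p_\nu q_\nu(y)+\varepsilon/2 .$$
Finally, $0\le p_\mu-u_\mu\le\eta$ and $0\le V_\eta-V\le N\eta/2$ imply
$$B_\nu(p)\le A_\nu+3N\eta/2\le A_\nu+\varepsilon/2 .$$
Lemmas 1 and 2 complete the proof. $\square$

## 5 Application

In the electricity market of [8], firm $\nu\in\{\mathrm I,\mathrm{II}\}$ has capacity $a^\nu$ and bids prices $0\le x^\nu\le\xi^\nu$ at $M$ nodes. The system operator buys quantities $y_i^\nu\ge0$ with $\sum_iy^\nu_i\le a^\nu$. It solves (1) with $b^\nu=\sum_ix_i^\nu y_i^\nu$ and
$$\gamma(y)=\sum_{i=1}^M\Big[\frac{\zeta_i}2\Big(\frac{y_i^{\mathrm I}}{a^{\mathrm I}}-\frac{y_i^{\mathrm{II}}}{a^{\mathrm{II}}}\Big)^2-\alpha_i(y_i^{\mathrm I}+y_i^{\mathrm{II}})+\frac{\beta_i}2(y_i^{\mathrm I}+y_i^{\mathrm{II}})^2\Big],$$
where $\alpha_i$, $\beta_i$ and $\zeta_i$ are positive constants.

With zero transaction costs, this is a pricing game. After normalization, Theorem 2 gives a $(5\ln(1/\varepsilon),\varepsilon)$-equilibrium for all data and any number of nodes. This remains true if we add closed convex constraints that keep the problem feasible, such as DC power flow limits. If the firms bear transaction costs with values in $[0,\bar t\,]$, then an $(\alpha,\varepsilon)$-equilibrium for revenues is an $(\alpha,\varepsilon+\alpha\bar t\,)$-equilibrium for net profits.

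Algorithm II applies to transport networks with any number of firms. The reason is a classical property of arcs with a common tail [5], whose short proof we include.

**Lemma 5** Let $Y$ be the set of circulations in a directed graph with lower and upper bounds on the arcs, and let $\gamma$ be a sum of convex functions of the arc flows. Suppose that $q_1,\dots,q_N$ are positive multiples of the flows on $N$ distinct arcs leaving a common source. Then the leaders are substitutes.

*Proof.* Let $y$ and $y'$ attain $V(p\vee p')$ and $V(p\wedge p')$, respectively. Decompose $y'-y$ into flows on simple cycles whose signs agree with those of $y'-y$. Each cycle increases at most one $q_\nu$. Let $d$ be the sum of the cycles that increase some $q_\nu$ with $p'_\nu>p_\nu$.

The circulations $\hat y:=y+d$ and $\hat y':=y'-d$ lie between $y$ and $y'$ on each arc, and their sum is $y+y'$. Hence they are feasible, and $\gamma(\hat y)+\gamma(\hat y')\le\gamma(y)+\gamma(y')$. Moreover, $q_\nu(\hat y)\le q_\nu(y)$ if $p_\nu>p'_\nu$, and $q_\nu(\hat y')\le q_\nu(y)$ if $p'_\nu>p_\nu$. Therefore
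$$p^\top q(\hat y)+p'^\top q(\hat y')\le(p\vee p')^\top q(y)+(p\wedge p')^\top q(y').$$
Adding the two cost inequalities proves supermodularity. $\square$

For the market above, take arcs from the source to each firm, from each firm to each node, and from each node back to the source. Rewrite the cross terms of $\gamma$ by
$$-2y_i^{\mathrm I}y_i^{\mathrm{II}}=(y_i^{\mathrm I})^2+(y_i^{\mathrm{II}})^2-(y_i^{\mathrm I}+y_i^{\mathrm{II}})^2 .$$
Then $\gamma$ is a sum of convex arc costs whenever $\zeta_i\le\beta_ia^{\mathrm I}a^{\mathrm{II}}$ for all $i$. If, in addition, each firm has the same bid cap at all nodes, then Lemma 5 and Theorem 5 apply.

## 6 Conclusion

We showed that every multi-L/F pricing game with capped bids and a compact convex follower has a pure $(C_N\ln(1/\varepsilon),\varepsilon)$-equilibrium, and that this order in $\varepsilon$ is optimal for each fixed $N\ge2$. The guarantee concerns global deviations. It requires neither convexity of the leaders' reduced problems nor a constraint qualification. We also gave two finite methods, the second of which is polynomial in $N$ and carries its guarantee when the leaders are substitutes.

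We do not know whether $C_N$ can be replaced by a polynomial in $N$ for general pricing games. It also remains open whether a logarithmic factor can be guaranteed under transaction costs of arbitrary size without enlarging the additive term.

## References

[1] M. Babaioff, N. Nisan, and R. Paes Leme. Price competition in online combinatorial markets. arXiv:1401.1559, 2014.

[2] M.-F. Balcan, A. Blum, and Y. Mansour. Item pricing for revenue maximization. In *Proceedings of the 9th ACM Conference on Electronic Commerce*, 2008.

[3] P. Briest, M. Hoefer, and P. Krysta. Stackelberg network pricing games. arXiv:0802.2841, 2008.

[4] F.H. Clarke and Yu.S. Ledyaev. Mean value inequalities. *Proceedings of the American Mathematical Society*, 122:1075–1083, 1994.

[5] D. Gale and T. Politof. Substitutes and complements in network flow problems. *Discrete Applied Mathematics*, 3:175–186, 1981.

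[6] T. Harks, M. Henle, M. Klimm, J. Matuschke, and A. Schedel. Multi-leader congestion games with an adversary. arXiv:2112.07435, 2021.

[7] M. Herty, S. Steffensen, and A. Thünen. Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941, 2018.

[8] A. Hori. Gauss-Seidel method for multi-leader-follower games. Summary of Master's thesis (supervisor: M. Fukushima), Nanzan University, 2018.

[9] A. Hori and M. Fukushima. Gauss–Seidel method for multi-leader–follower games. *Journal of Optimization Theory and Applications*, 180:651–670, 2019.

[10] A. Hori, T. Okuno, and E.H. Fukuda. A regularized Nikaido–Isoda function approach to multi-leader–follower games. arXiv:2606.20013, 2026.

[11] M. Hu and M. Fukushima. Variational inequality formulation of a class of multi-leader-follower games. *Journal of Optimization Theory and Applications*, 151:455–473, 2011.

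[12] A.A. Kulkarni and U.V. Shanbhag. An existence result for hierarchical Stackelberg v/s Stackelberg games. *IEEE Transactions on Automatic Control*, 60:3379–3384, 2015.

[13] O. Lev, J. Oren, C. Boutilier, and J.S. Rosenschein. The pricing war continues: On competitive multi-item pricing. arXiv:1408.0258, 2014.

[14] J.-S. Pang and M. Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. *Computational Management Science*, 2:21–56, 2005.

[15] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] E. Sköldberg. Morse theory from an algebraic viewpoint. *Transactions of the American Mathematical Society*, 358:115–129, 2006.
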